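\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}[1]{\hat{\xi}^{(#1)}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\Normal}{Normal}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\parity}{par}

\title{A Sharp Tractability Threshold for Data-Driven Two-Stage\\ Wasserstein Distributionally Robust Optimization}
\author{Claude}
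\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage linear optimization over a $p$-Wasserstein ball is NP-hard, even for a fixed first-stage decision.
We determine the radii for which randomness in the data removes this hardness.
Suppose that the $N$ samples lie in $\R^n$ and carry Gaussian noise of standard deviation $\sigma$.
For every $p\in(1,\infty]$ and radius $r=O(\sigma\log n/\sqrt n)$, we give a randomized fully polynomial additive approximation scheme for the worst-case expectation.
For finite $p$, this requires the average slope of the cost to be comparable to its Lipschitz constant $L$.
Under the randomized Gap Exponential Time Hypothesis, no such scheme exists when $r\sqrt n/(\sigma\log n)\to\infty$.
Below the threshold we also find, in polynomial time, a decision in $\R^d$ with optimality gap $O(dLr/N)$, and we show that the gap $d^{1-a}Lr/N$ is out of reach for every $a>0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
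The algorithm applies to arbitrary convex Lipschitz costs, to polyhedral supports, and to general sample densities.
\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (WDRO) selects a decision that performs well under every distribution close to the data.
Given samples $\xs1,\dots,\xs N$ in a set $\Xi\subseteq\R^n$, with empirical measure $\hat\nu$, it solves
\begin{equation}\label{eq:DRO}
\min_{x\in X}\ v(x;r),\qquad
v(x;r):=\sup\big\{\E_{\xi\sim\mu}F(x,\xi):\ \mu(\Xi)=1,\ W_p(\mu,\hat\nu)\le r\big\}.
\end{equation}
Here $X\subseteq\R^d$, and $W_p$ is the $p$-Wasserstein distance for the Euclidean norm $\norm\cdot$.
We fix $p\in(1,\infty]$ and let $1/p+1/q=1$.
Under suitable conditions, a radius of order $N^{-1/2}$ is enough for statistical guarantees~\cite{BKM,Gao}.
The instances of interest therefore have small radii and random samples.

A basic hard case of~\eqref{eq:DRO} is two-stage linear optimization with uncertain constraints, where
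\begin{equation}\label{eq:recourse}
F(x,\xi)=f(x)+\min_{x'\ge0}\big\{c\tp x':Ax'=B(\xi)x+b(\xi)\big\}
=f(x)+\max_{A\tp u\le c}u\tp\big(B(\xi)x+b(\xi)\big).
\end{equation}
The function $f$ is convex, the maps $B$ and $b$ are affine, and $\{u:A\tp u\le c\}$ is nonempty and bounded.
The cost is convex in $\xi$ and may have exponentially many linear pieces, all of which appear in the standard convex reformulation~\cite{MEK}.
Evaluating $v(x;r)$ is NP-hard even when $\Xi=\R^n$~\cite{HK,Xie}.
Available approximations include semidefinite relaxations of a copositive reformulation~\cite{HK}, affine decision rules attached to each sample~\cite{BSS,DaiHo}, and, for piecewise polynomial costs, moment hierarchies of growing order~\cite{Dizon}.

Our starting point is the proposal of Zhang and Zhong~\cite{ZZ} to gain accuracy from more data and a smaller radius while keeping the computation polynomial.
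They prove that moment relaxations of fixed order return decisions with optimality gap $O(r)$.
For the cost~\eqref{eq:recourse}, however, the \emph{robustness premium} $v(x;r)-v(x;0)$ is itself $O(r)$, so minimizers of the sample average enjoy the same guarantee.
Expansions in $r$ give finer information~\cite{Bartl,GCK,LSS}.
In particular, for piecewise smooth costs, $p\ge2$ and $r$ of order $N^{-1/2}$, Gao, Chen and Kleywegt~\cite{GCK} approximate the premium by a gradient penalty up to an error of order $1/N$.
Their constants depend on the arrangement of the pieces, and the penalized problem need not be convex.
We know of no earlier polynomial-time method that computes the premium of a general recourse function to a prescribed accuracy on random data.

\subsection{Outline of the proposed method}

Fix $x$, write $F_x=F(x,\cdot)$, and suppose for the moment that $\Xi=\R^n$.
Unless $F_x$ is flat there, a worst-case displacement $z$ of a sample $\xi$ satisfies
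\begin{equation}\label{eq:critical}
z\in t\,\partial F_x(\xi+z)\qquad\text{for some }t\ge0 .
\end{equation}
We compute a short list that approximates the relevant solutions of~\eqref{eq:critical}, and then solve a linear program over the listed scenarios.

For each $t$, the solutions are fixed points of a proximal map $P$, which can be evaluated by convex optimization.
The analysis rests on one quantity,
\begin{equation}\label{eq:Z}
Z(\rho):=\int\gamma_\rho\big(w-P(w)\big)\,dw ,
\end{equation}
where $\gamma_\rho$ is the density of $\Normal(0,\rho^2I)$.
It is a smoothed count of fixed points, in the spirit of the Kac--Rice formula.
A change of variables bounds its mean over $\xi$, uniformly in $\rho$ and in the cost.
When $Z(\rho)$ is small, there are few well separated approximate fixed points.
In addition, a Gaussian perturbation followed by one application of $P$ shrinks the distance to any given nearby fixed point, with a probability that does not depend on the dimension.
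We can therefore track the fixed points through decreasing scales with a population of bounded size.

This is a smoothed analysis in the sense of Spielman and Teng~\cite{ST}.
Earlier results of this kind treat discrete problems with random linear objectives~\cite{BV}, quasi-concave minimization of low rank~\cite{KN}, and local methods~\cite{CC}.
Pruned random populations appear in~\cite{AV}, and random sampling has been combined with proximal steps for global optimization in~\cite{HFO,LMV}.

\subsection{Overview of main results}

The algorithm needs only the following properties. Part (a) holds for~\eqref{eq:recourse} with suitable $L$ and $M$.

\begin{assumption}\label{assum}
The set $X$ is closed, convex and contained in the ball $\ball(0,D)$, and $\Xi$ is a polyhedron given by linear inequalities.
\begin{enumerate}
\item[(a)] The cost $F:\R^d\times\R^n\to\R$ is convex in each argument separately. For $x\in X$, the function $F_x$ is $L$-Lipschitz, and the subgradients of $F(\cdot,\xi)$ at $x$ have norm at most $M(1+\norm\xi)$.
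\item[(b)] The samples are independent, have upper semicontinuous densities $\varphi_1,\dots,\varphi_N$ that vanish outside $\Xi$, and satisfy $\E\norm{\xs i}\le\mathcal B$.
\end{enumerate}
\end{assumption}

\begin{question}\label{question}
For which radii can a polynomial-time algorithm compute the robustness premium on random data, and how small an optimality gap can it achieve in~\eqref{eq:DRO}?
\end{question}

The answer involves two quantities.
The first is a deterministic \emph{reach} $R\ge r$, with $R=r$ when $p=\infty$.
Let $v_R(x;r)$ be the supremum in~\eqref{eq:DRO} over transport plans that move no mass farther than $R$.
Clearly $v_R=v$ when $p=\infty$.
For finite $p$, Lemma~\ref{lem:reach} shows that $v_R(x;r)=v(x;r)$ with $R=\kappa^qr$ under the \emph{slope condition}
\begin{equation}\label{eq:slope}
v(x;\kappa r)-v(x;0)\ge 2Lr .
\end{equation}
When $\Xi=\R^n$, this holds if the subgradients of $F_x$ at the samples have average norm at least $2L/\kappa$.
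Without any such condition, $0\le v-v_R\le Lr^p/R^{p-1}$.

The second quantity describes the densities.
Let $\chi(\eta,s)$ be the number of nonempty faces of $\Xi$, including $\Xi$ itself, that meet $\ball(\eta,s)$.
Define the \emph{spread}
\begin{equation}\label{eq:spread}
\Lambda(s):=\max_{1\le i\le N}\int_{\R^n}\chi(\eta,s)\sup_{\norm w\le s}\varphi_i(\eta+w)\,d\eta\ \ge1 .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assum}, there is a randomized algorithm that, given $\varepsilon>0$, $\delta\in(0,1)$ and a number $\Lambda\ge\Lambda(9R)$, performs each of the following tasks with probability at least $1-\delta$ over the samples and its own random choices.
\begin{enumerate}
\item[(i)] For any $x\in X$ fixed independently of the samples, it returns a finitely supported $\mu$ in the Wasserstein ball with $\E_{\xi\sim\mu}F(x,\xi)\ge v_R(x;r)-\varepsilon$.
\item[(ii)] It returns $\bar x\in X$ and $\bar v\in\R$ with
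\[
v_R(\bar x;r)\le\bar v\le\min_{x\in X}v_R(x;r)+\frac{dLR}{N}+\varepsilon .
\]
\end{enumerate}
For every realization of the samples, the expected running time is bounded by a fixed polynomial in $n$, $d$, $N$, the size of $\Xi$, $LR/\varepsilon$, $1/\delta$ and $\Lambda$, and for (ii) also in $DM(1+R+\mathcal B)/\varepsilon$.
\end{theorem}

No nondegeneracy of the recourse problem is assumed, and the number of its bases plays no role.
Since $\bar v$ is an upper bound, it inherits any out-of-sample guarantee of~\eqref{eq:DRO} when $v_R=v$, with $\delta$ added to the failure probability.

Suppose $\Xi=\R^n$ and each sample is an arbitrary random vector plus independent $\Normal(0,\sigma^2I)$ noise.
Then $\Lambda(s)\le\exp(s\sqrt n/\sigma)$ by Lemma~\ref{lem:spread}.
For $p=\infty$, or for bounded $\kappa$, the running time is thus polynomial whenever
\begin{equation}\label{eq:threshold}
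r=O\big(\sigma\log n/\sqrt n\big).
\end{equation}
With $r$ of order $\sigma/\sqrt N$, this asks for only $N=\Omega(n/\log^2n)$ samples, and the gap in (ii) is $O(dL\sigma N^{-3/2})$.
Lemma~\ref{lem:spread} also covers independent uniform or lognormal coordinates on boxes and orthants.

The next two theorems complete the answer to Question~\ref{question}.
A \emph{Gaussian instance} has $\Xi=\R^n$, a box $X$, an explicit cost~\eqref{eq:recourse} with $f=0$, and independent normal samples with identity covariance.
We also require~\eqref{eq:slope} with $\kappa=4$ for all $x\in X$ and all samples, so that Theorem~\ref{thm:main} applies with $v_R=v$ and $R=O(r)$.
On these instances, polynomial time means polynomial in the input length and in $L,M,D,\mathcal B$.
The randomized Gap Exponential Time Hypothesis (Gap-ETH) is recalled in Section~\ref{sec:radius}.

\begin{theorem}\label{thm:radius}
Let $r_n>0$ and $N_n\ge1$ be computable in time polynomial in $n$, with $N_n$ polynomially bounded.
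Suppose that a randomized polynomial-time algorithm estimates $v(0;r_n)$ within $1/n$, with probability at least $9/10$, on every Gaussian instance with $X=\{0\}$ and $N_n$ standard normal samples in $\R^n$.
\begin{enumerate}
\item[(i)] If $r_n\sqrt n/\log n\to\infty$, then randomized Gap-ETH is false.
\item[(ii)] If $r_n\ge n^{a-1/2}$ for some $a>0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:gap}
Let $a\in(0,1)$.
Let $N\ge d$ and $r\in(0,1]$ be functions of $d$ computable in time polynomial in $d$, with $N$ and $1/r$ polynomially bounded.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $9/10$ on every Gaussian instance with these parameters, a decision whose optimality gap in~\eqref{eq:DRO} is at most $d^{1-a}Lr/N$.
\end{theorem}

Thus the range~\eqref{eq:threshold} is exact, and the gap $dLR/N$ is optimal up to a factor $d^{o(1)}$.
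Section~\ref{sec:prelim} collects the preliminaries.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:upper}, and Theorems~\ref{thm:radius} and~\ref{thm:gap} in Section~\ref{sec:lower}.
Section~\ref{sec:con} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prelim}

Running times count arithmetic operations, Gaussian draws, evaluations of $F$ and its subgradients, and projections onto $X$.
We treat linear programs, and projections onto a polyhedron or its intersection with a ball, as solved exactly in polynomial time.
On Gaussian instances our algorithm also runs in the bit model, because rounding errors are absorbed by $\varepsilon$ and by the evaluation error allowed in Algorithm~\ref{alg:search}.
The lower bounds concern the bit model, with the digits of the samples supplied on request.

\subsection{Wasserstein DRO}

For $p<\infty$, a transport plan is a family of probability measures $\mu^{(1)},\dots,\mu^{(N)}$ on $\Xi$ with
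$\frac1N\sum_i\int\norm{\eta-\xs i}^p\,d\mu^{(i)}(\eta)\le r^p$.
This single constraint is strictly feasible, so Lagrangian duality gives~\cite{GK,ZZ}
\begin{equation}\label{eq:dual}
v(x;r)=\min_{\lambda\ge0}\Big\{\lambda r^p+\frac1N\sum_{i=1}^N\sup_{\eta\in\Xi}\big[F_x(\eta)-\lambda\norm{\eta-\xs i}^p\big]\Big\}.
\end{equation}
The same argument gives~\eqref{eq:dual} for $v_R$, with $\Xi$ replaced by $\Xi\cap\ball(\xs i,R)$.
For every $p$, the Lipschitz property gives $v(x;r)\le v(x;0)+Lr$.

\begin{lemma}\label{lem:reach}
Let $p<\infty$. Then $0\le v(x;r)-v_R(x;r)\le Lr^p/R^{p-1}$.
If~\eqref{eq:slope} holds and $R\ge\kappa^qr$, then $v_R(x;r)=v(x;r)$.
\end{lemma}
\begin{proof}
A move of length $s>R$ gains at most $Ls\le Ls^p/R^{p-1}$. Canceling all such moves proves the first claim.

For the second, note that~\eqref{eq:slope} forces $\kappa\ge2$. Let $\lambda^*$ attain the minimum in~\eqref{eq:dual}.
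Using $\lambda^*$ at radius $\kappa r$ gives
\[
Lr\le v(x;\kappa r)-v(x;r)\le\lambda^*(\kappa^p-1)r^p ,
\]
so $\lambda^*>L/R^{p-1}$.
For $\lambda\ge L/R^{p-1}$, any point farther than $R$ from $\xs i$ is worse than $\xs i$ in the $i$-th supremum.
The dual objectives of $v$ and $v_R$ therefore agree near $\lambda^*$.
Both are convex, so they have the same minimum.
\end{proof}

If $\Xi=\R^n$ and $u_i\in\partial F_x(\xs i)$, then moving each sample a distance $\kappa r$ along $u_i$ gains at least $\kappa r\cdot\frac1N\sum_i\norm{u_i}$.
This proves the sufficient condition for~\eqref{eq:slope} stated in the introduction.

\subsection{Spread of the sample densities}

For $\Xi=\R^n$, the integral in~\eqref{eq:spread} is the Shtarkov integral of a location family.
For a Gaussian density it is the Wills functional of a ball, and part (i) below follows from an inequality of McMullen~\cite{McMullen}; see~\cite{Mourtada} for this connection.
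We include a direct proof.

\begin{lemma}\label{lem:spread}
\begin{enumerate}
\item[(i)] If $\Xi=\R^n$ and each $\varphi_i$ is the convolution of a probability measure with $\gamma_\sigma$, then $\Lambda(s)\le\exp(s\sqrt n/\sigma)$.
\item[(ii)] If $\Xi$ is a product of closed intervals and each $\varphi_i$ is a product of unimodal densities bounded by $1/\sigma$, then $\Lambda(s)\le\exp(6sn/\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The supremum of a mixture is at most the mixture of the suprema, so by translation and scaling we may take $\varphi_i=\gamma_1$.
With $\psi(\eta)=\max\{\norm\eta-s,0\}$,
\[
\Lambda(s)=(2\pi)^{-n/2}\int e^{-\psi^2/2},\qquad \Lambda'(s)=(2\pi)^{-n/2}\int\psi\, e^{-\psi^2/2}.
\]
Integrating the divergence of $\eta\,e^{-\psi^2/2}$ gives
$n\int e^{-\psi^2/2}=\int\norm\eta\psi\,e^{-\psi^2/2}\ge\int\psi^2e^{-\psi^2/2}$.
The Cauchy--Schwarz inequality yields $\Lambda'\le\sqrt n\,\Lambda$, and $\Lambda(0)=1$.

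(ii) Enlarging balls to cubes bounds~\eqref{eq:spread} by a product of $n$ one-dimensional integrals of the same form.
In each, the interval contributes at most $1+2s/\sigma$ by unimodality, and each endpoint contributes at most $2s/\sigma$.
\end{proof}

\subsection{Proximal maps}

We use a bounded version of Minty's parametrization of a subdifferential~\cite{Minty}.
Let $V$ be a linear subspace of $\R^n$, and define the Huber function
\[
H(y):=\max_{z\in V,\ \norm z\le2R}\Big\{\ip zy-\tfrac32\norm z^2\Big\},\qquad y\in V .
\]
It satisfies $2R\norm y-6R^2\le H(y)\le2R\norm y$, and $\nabla H(y)$ is the projection of $y/3$ onto $\ball(0,2R)$.
Since $H$ is convex with a $\frac13$-Lipschitz gradient,
\begin{equation}\label{eq:huber}
H(y')\ge H(y)+\ip{\nabla H(y)}{y'-y}+\tfrac32\norm{\nabla H(y')-\nabla H(y)}^2 .
\end{equation}
Call a convex Lipschitz function $G:V\to\R$ \emph{admissible} if it has a subgradient of norm at most $3R/2$ at some point.
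For such $G$, set
\[
T_G(y):=\nabla H(y-\hat y),\qquad\text{where $\hat y$ minimizes }G(\cdot)+H(y-\cdot)\text{ over }V .
\]

\begin{lemma}\label{lem:prox}
Suppose $z_0\in\partial G(y_0)$ and $\norm{z_0}\le3R/2$.
Then $T=T_G$ is well defined, $T(y_0+3z_0)=z_0$, and
\[
\norm{T(y)}\le2R,\qquad \ip{T(y)-T(y')}{y-y'}\ge3\norm{T(y)-T(y')}^2\qquad\text{for all }y,y'\in V .
\]
Given a bound $b\ge\norm{y-y_0}$, one can compute $T(y)$ within $\theta\in(0,R]$ in time polynomial in $n$ and $\log((b+R+\operatorname{Lip}G)/\theta)$.
\end{lemma}
\begin{proof}
Any $\hat y$ that is at least as good as $y_0$ in the minimization satisfies
\[
2R\norm{y-\hat y}-6R^2-\tfrac{3R}2\big(\norm{y-\hat y}+b\big)\le2Rb ,
\]
that is, $\norm{y-\hat y}\le7b+12R$. Hence a minimizer exists.
Minimizers are characterized by $\nabla H(y-\hat y)\in\partial G(\hat y)$, which holds for $y=y_0+3z_0$ and $\hat y=y_0$.
Let $\hat y,\hat y'$ be minimizers for $y,y'$, with corresponding gradients $z,z'$ of $H$.
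Monotonicity of $\partial G$ and~\eqref{eq:huber} give
\[
\ip{z-z'}{y-y'}=\ip{z-z'}{\hat y-\hat y'}+\ip{z-z'}{(y-\hat y)-(y'-\hat y')}\ge3\norm{z-z'}^2 .
\]
Taking $y=y'$ shows that $T(y)$ does not depend on the choice of minimizer.

Finally, by~\eqref{eq:huber} and $T(y)\in\partial G(\hat y)$, the objective error of any point $\tilde y$ is at least $\frac32\norm{\nabla H(y-\tilde y)-T(y)}^2$.
It therefore suffices to minimize within $\theta^2$ over the ball of radius $7b+12R$ around $y$, which the ellipsoid method does in the stated time~\cite{GLS}.
\end{proof}

\section{Solving Wasserstein DRO below the Threshold}\label{sec:upper}

Let $Q$ be the orthogonal projection onto $V$.
For an admissible $G$ and a point $\xi\in\R^n$, we study the map
\begin{equation}\label{eq:P}
P(w):=T_G(Q\xi+4w),\qquad w\in V,
\end{equation}
and its \emph{residual} $e(w):=\norm{w-P(w)}$.
By Lemma~\ref{lem:prox},
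\begin{equation}\label{eq:coco}
\norm{P(w)}\le2R,\qquad\ip{P(w)-P(w')}{w-w'}\ge\tfrac34\norm{P(w)-P(w')}^2 .
\end{equation}
Expanding the square shows that $w\mapsto w-P(w)$ is $1$-Lipschitz, and hence so is $e$.
From now on, Gaussian measures and the integral~\eqref{eq:Z} are taken on $V$.
We write $Z_\xi(\rho)$ when the dependence on $\xi$ matters.

\subsection{Searching for fixed points}

We first bound $Z$ on average.

\begin{lemma}\label{lem:mean}
For every $\rho>0$ and every upper semicontinuous $\psi:\R^n\to[0,\infty)$,
\[
\int_{\R^n}\psi(\xi)Z_\xi(\rho)\,d\xi\le\int_{\R^n}\sup_{\norm w\le8R}\psi(\eta+w)\,d\eta .
\]
\end{lemma}
\begin{proof}
Substitute $y=\xi+4w$ for fixed $w\in V$, and then $g=w-T_G(Qy)$ for fixed $y$.
Both substitutions are translations, so by Tonelli's theorem the left-hand side equals
\[
\int_{\R^n}\!\int_V\psi(y-4w)\,\gamma_\rho\big(w-T_G(Qy)\big)\,dw\,dy
=\int_V\gamma_\rho(g)\int_{\R^n}\psi\big(y-4g-4T_G(Qy)\big)\,dy\,dg .
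\]
Since $\norm{4T_G}\le8R$, the inner integral is at most the claimed bound for every $g$.
\end{proof}

The next lemma draws two consequences from a bound on $Z$. Neither involves the dimension.

\begin{lemma}\label{lem:key}
Let $K\ge16$ and $\tau=\sqrt K\rho$, and suppose $Z(\rho)\le e^K$.
\begin{enumerate}
\item[(i)] If $e(w')\le\rho$, $\norm{z-P(w')}\le70\tau$ and $w\sim\Normal(z,\rho^2I)$, then $\norm{P(w)-P(w')}\le4\tau$ with probability at least $\frac14e^{-4900K}$.
\item[(ii)] A set of points with residuals at most $6\tau$ and pairwise distances greater than $30\tau$ has at most $e^{38K}$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
For arbitrary $w,w'\in V$, put $\Delta=P(w)-P(w')$. By~\eqref{eq:coco},
\begin{align*}
e(w)^2&=\norm{w-P(w')}^2-2\ip{w-w'}\Delta-2\ip{w'-P(w')}\Delta+\norm\Delta^2\\
&\le\norm{w-P(w')}^2+2e(w')\norm\Delta-\tfrac12\norm\Delta^2 .
\end{align*}
The sum of the last two terms is at most $2e(w')^2$, and also at most $4e(w')^2-\frac14\norm\Delta^2$. Therefore
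\begin{equation}\label{eq:bump}
\gamma_\rho\big(w-P(w)\big)\ge\gamma_\rho\big(w-P(w')\big)\cdot
\max\Big\{\exp\Big(-\frac{e(w')^2}{\rho^2}\Big),\ \exp\Big(\frac{\norm\Delta^2}{8\rho^2}-\frac{2e(w')^2}{\rho^2}\Big)\Big\}.
\end{equation}

(i) Integrate~\eqref{eq:bump} in $w$, using the second term of the maximum.
Under $w\sim\Normal(P(w'),\rho^2I)$ we obtain $\E\exp(\norm\Delta^2/(8\rho^2))\le e^{K+2}$.
By Markov's inequality, the event $\norm\Delta\le4\tau$ has probability at least $1-e^{2-K}\ge\frac12$ under this law.
The likelihood ratio of this law to $\Normal(z,\rho^2I)$ has second moment $\exp(\norm{z-P(w')}^2/\rho^2)\le e^{4900K}$ under the latter.
The Cauchy--Schwarz inequality gives the claim.

(ii) Otherwise, take $k$ such points $w_1,\dots,w_k$ with $e^{38K}<k\le e^{38K}+1$.
The points $P(w_i)$ are more than $18\tau$ apart.
Hence $\Normal(P(w_i),\rho^2I)$ gives mass at most $(k-1)e^{-81K/2}\le\frac12$ to the complement of the Voronoi cell of $P(w_i)$.
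On this cell, use the first term of the maximum in~\eqref{eq:bump} with $w'=w_i$.
Summing over the cells gives $Z(\rho)\ge\frac12ke^{-36K}>e^K$, a contradiction.
\end{proof}

For an integer $J\ge1$, define the scales
\[
\tau_j:=2^{-j}R/35,\qquad\rho_j:=\tau_j/\sqrt K,\qquad j=0,\dots,J .
\]
Algorithm~\ref{alg:search} passes through these scales in order. On every input it makes $Je^{O(K)}$ calls to $\tilde P$.

\begin{algorithm}[h]
\caption{Multiscale search for fixed points}\label{alg:search}
\begin{algorithmic}[1]
\Require parameters $K\ge16$ and $J\ge1$, and a routine $\tilde P$ that approximates $P$
\State $S_0\gets\{0\}$
\For{$j=0,\dots,J-1$}
\State for each $z\in S_j$, draw $\lceil4Ke^{4900K}\rceil$ independent points $w\sim\Normal(z,\rho_j^2I)$
\State form the candidates $z'=\tilde P(w)$, and keep those with $\norm{z'-\tilde P(z')}\le5\tau_j$
\State greedily select a maximal set $S_{j+1}$ of kept candidates with pairwise distances $>30\tau_j$
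\State if $|S_{j+1}|>e^{38K}$, stop and return $\emptyset$
\EndFor
\State \Return $S_J$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:search}
Suppose that $\norm{\tilde P-P}\le\rho_J$ everywhere and $Z(\rho_j)\le e^K$ for all $j<J$.
Fix any $w^*$ with $e(w^*)\le\rho_J$.
With probability at least $1-Je^{-K}$, the output of Algorithm~\ref{alg:search} contains a point within $2^{1-J}R$ of $P(w^*)$.
\end{proposition}
\begin{proof}
Note that $\rho_J\le\tau_j/4$.
The candidates kept in round $j$ thus have residuals at most $6\tau_j$, so by Lemma~\ref{lem:key}(ii) the algorithm never stops early.

We show by induction that $S_j$ has a point within $70\tau_j=2^{1-j}R$ of $P(w^*)$, with a failure probability of at most $e^{-K}$ in each round.
The case $j=0$ follows from~\eqref{eq:coco}.
If the claim holds for $j$, then by Lemma~\ref{lem:key}(i), except with probability $e^{-K}$, some candidate $z'$ satisfies $\norm{z'-P(w^*)}\le4\tau_j+\rho_J$.
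Since $e$ is $1$-Lipschitz, $e(P(w^*))\le2\rho_J$ and
\[
\norm{z'-\tilde P(z')}\le e(z')+\rho_J\le4\tau_j+4\rho_J\le5\tau_j .
\]
So $z'$ is kept, and $S_{j+1}$ has a point within $30\tau_j$ of it.
That point is within $35\tau_j=70\tau_{j+1}$ of $P(w^*)$.
\end{proof}

\subsection{Scenario lists for one sample}

Fix $x\in X$.
A \emph{list} for $\xi\in\Xi$ is a finite set $\mathcal L\subseteq\Xi\cap\ball(\xi,R)$ that contains $\xi$.
We call it \emph{$\varepsilon$-complete} if for every $\eta\in\Xi\cap\ball(\xi,R)$ there is $\eta'\in\mathcal L$ with
\[
\norm{\eta'-\xi}\le\norm{\eta-\xi}\qquad\text{and}\qquad F_x(\eta')\ge F_x(\eta)-\varepsilon .
\]

\begin{proposition}\label{prop:list}
Let $\varepsilon>0$, $\delta\in(0,1)$ and $\Lambda\ge\Lambda(9R)$.
There is a randomized algorithm that returns a list for any $\xi\in\Xi$, in expected time polynomial in $n$, the size of $\Xi$, $LR/\varepsilon$, $1/\delta$ and $\Lambda$.
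Moreover, there is a deterministic set $\mathcal E_x\subseteq\Xi$ with $\Pr(\xs i\in\mathcal E_x)\le\delta$ for every $i$, such that for $\xi\notin\mathcal E_x$ the list is $\varepsilon$-complete with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Let $J\ge1$ be the least integer for which $\alpha:=2^{1-J}$ satisfies $3\alpha LR\le\varepsilon$. Put
\[
K:=16+2\log\frac{72J\Lambda}{\alpha^2\delta},\qquad
\mathcal S:=\{\alpha R,2\alpha R,\dots,R\},\qquad
\mathcal T:=\Big\{\frac{k\rho_J}L:\ k\in\mathbb Z,\ 1\le k\le\frac{71\sqrt K}{\alpha^2}\Big\}.
\]
Here $\rho_J=\alpha R/(70\sqrt K)$, so every number in $[0,R/(\alpha L)]$ is within $\rho_J/L$ of $\mathcal T$.
For a face $\Phi$ of $\Xi$, write its affine hull as $o+V$ with $o\perp V$, and let $G_\Phi(y):=F_x(o+y)$ for $y\in V$.
Call $\Phi$ \emph{near} if it meets $\ball(\xi,R)$.

\emph{The algorithm.}
A face that contains a near face is near.
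We can therefore enumerate the near faces, with polynomial work per face, by starting from $\Xi$ and repeatedly turning one inequality into an equation.
If more than $e^K$ are found, return $\{\xi\}$.
Otherwise, do the following for each near face $\Phi$.
Add the projection $\xi_\Phi$ of $\xi$ onto $\Phi$ to the list; for $\Phi=\Xi$ this adds $\xi$.
If $V\ne\{0\}$, run Algorithm~\ref{alg:search} for each $t\in\mathcal T$ on the map~\eqref{eq:P} with $G=tG_\Phi$.
Compute $\tilde P(w)$ by the routine of Lemma~\ref{lem:prox} with $b=4\norm w+R$ and $\theta=\rho_J$.
For each returned $z$ and each $s\in\mathcal S$, add the projection of $o+Q\xi+z$ onto $\Xi\cap\ball(\xi,s)$ to the list.

For some pairs $(\Phi,t)$ the hypotheses of Lemma~\ref{lem:prox} may fail.
We run the routine for its prescribed number of steps regardless, which can only add feasible points to the list.
Since $e^K$ is polynomial in the stated parameters, so is the expected running time.

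\emph{The exceptional set.}
Let $\mathcal E_x$ consist of those $\xi$ that have more than $e^K$ near faces, or for which $Z_\xi(\rho_j)>e^K$ for some $j<J$, some near face $\Phi$ of positive dimension and some $t\in\mathcal T$ with $tG_\Phi$ admissible.
The expected number of near faces of $\xs i$ is at most $\Lambda$.
The functions $tG_\Phi$ do not depend on $\xi$, so Lemma~\ref{lem:mean} applies with $\psi(\xi)=\varphi_i(\xi)\mathbf 1\{\Phi\text{ is near}\}$.
The resulting integrand vanishes unless $\Phi$ meets $\ball(\eta,9R)$.
Summing over the faces with $tG_\Phi$ admissible, we get for each $t$ and $j$
\[
\E\sum_{\Phi\text{ near}}Z_{\xs i}(\rho_j)\le\Lambda(9R)\le\Lambda .
\]
Markov's inequality and $\sqrt K\le e^{K/2}$ now give
\[
\Pr(\xs i\in\mathcal E_x)\le(1+J|\mathcal T|)\Lambda e^{-K}\le72J\alpha^{-2}\Lambda e^{-K/2}\le\delta .
\]

\emph{Completeness.}
Let $\xi\notin\mathcal E_x$ and $s\in\mathcal S$, and fix a maximizer $\eta^*$ of $F_x$ on $\Xi\cap\ball(\xi,s)$.
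We claim that, with probability at least $1-Je^{-K}$, the list has a point in $\ball(\xi,s)$ of value at least $F_x(\eta^*)-2\alpha LR$.
Let $\Phi$ be the face that contains $\eta^*$ in its relative interior. It is near.
Write $\eta^*=o+Q\xi+z^*$ with $z^*\in V$, so that $\norm{z^*}\le R$, and take $u\in\partial G_\Phi(Q\xi+z^*)$.

If $\norm u\le\alpha L$, which includes the case $V=\{0\}$, then $\xi_\Phi$ is such a point.
Indeed, $\norm{\xi_\Phi-\xi}\le s$ and $\norm{\xi_\Phi-\eta^*}\le R$, so the subgradient inequality gives $F_x(\xi_\Phi)\ge F_x(\eta^*)-\alpha LR$.

Suppose $\norm u>\alpha L$.
The set of $z\in V$ with $o+Q\xi+z\in\ball(\xi,s)$ is a ball centered at $0$, of some radius $s'\in[0,R]$.
Since $\eta^*$ is relatively interior to $\Phi$, the point $z^*$ is a local maximizer of $G_\Phi(Q\xi+\cdot)$ on this ball.
By the subgradient inequality it is also a local, hence global, maximizer of $\ip u\cdot$ there.
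Thus $z^*=t^*u$ with $t^*=s'/\norm u\le R/(\alpha L)$.
Choose $t\in\mathcal T$ with $|t-t^*|\le\rho_J/L$ and set $z_0:=tu$. Then
\[
z_0\in\partial(tG_\Phi)(Q\xi+z^*),\qquad\norm{z_0-z^*}\le\rho_J,\qquad\norm{z_0}\le3R/2 .
\]
So Lemma~\ref{lem:prox} applies to $tG_\Phi$ with $y_0=Q\xi+z^*$, and the bound $b$ used by the algorithm is valid.
For $w^*:=(z^*+3z_0)/4$ the lemma gives $P(w^*)=T_{tG_\Phi}(y_0+3z_0)=z_0$, and hence $e(w^*)\le\rho_J/4$.
By Proposition~\ref{prop:search}, with probability at least $1-Je^{-K}$ the search returns some $z$ with $\norm{z-z^*}\le\alpha R+\rho_J\le2\alpha R$.
Projection onto $\Xi\cap\ball(\xi,s)$ does not increase the distance to $\eta^*$, which proves the claim.

The claim holds for all $s\in\mathcal S$ at once with probability at least $1-\alpha^{-1}Je^{-K}\ge1-\delta$, and it is trivial for $s=0$.
Given $\eta\in\Xi\cap\ball(\xi,R)$, move it toward $\xi$ until its distance from $\xi$ lies in $\mathcal S\cup\{0\}$.
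This stays in $\Xi$ and lowers $F_x$ by at most $\alpha LR$.
The list is therefore $3\alpha LR$-complete.
\end{proof}

\begin{remark}\label{rem:log}
For $p=2$ and a fixed $\lambda>0$, each supremum in~\eqref{eq:dual} can be computed in time polynomial in $\log(LR/\varepsilon)$ in place of $LR/\varepsilon$, where $R=L/\lambda$.
Indeed, a maximizer lies within $R$ of the sample and satisfies $z^*=u/(2\lambda)$ on its face.
Only $t=1/(2\lambda)$ and $s=R$ are needed, so the proof works with $K=16+\log(2J\Lambda/\delta)$.
\end{remark}

\begin{remark}\label{rem:cost}
Random recourse costs that are independent of the constraint data can be included as follows.
Let $\xi=(\xi',\xi'')$ have independent parts and let $\Xi=\Xi'\times\Xi''$.
Suppose that $F_x$ is convex and $L$-Lipschitz in $\xi'$, concave in $\xi''$, and $L$-Lipschitz on $\Xi\cap\ball(\xi,R)$.
Conditionally on $\xi''$, apply Proposition~\ref{prop:list} to each of the convex functions
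\[
\eta'\mapsto\max\{F_x(\eta',\eta''):\eta''\in\Xi''\cap\ball(\xi'',s)\},\qquad s\in\mathcal S\cup\{0\},
\]
which are evaluated by convex optimization, and append a maximizing $\eta''$ to every listed point.
If all these lists are $\varepsilon$-complete, then the resulting points in $\ball(\xi,R)$ form a $2\varepsilon$-complete list.
\end{remark}

\subsection{Proof of the main theorem}

In part (ii) the decisions depend on the data, so a sample may be exceptional for the current decision.
We show that, with high probability, at most $d$ samples are exceptional at any point of a fine net.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given lists $\mathcal L_1,\dots,\mathcal L_N$ for the samples at a decision $x$, solve the linear program
\begin{equation}\label{eq:LP}
\max_{\pi}\Big\{\frac1N\sum_{i=1}^N\sum_{\eta\in\mathcal L_i}\pi_{i\eta}F_x(\eta):\quad
\frac1N\sum_{i=1}^N\sum_{\eta\in\mathcal L_i}\pi_{i\eta}\norm{\eta-\xs i}^p\le r^p\Big\}
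\end{equation}
over probability vectors $\pi_1,\dots,\pi_N$. For $p=\infty$, omit the constraint.
The solution is a plan feasible for $v_R$; let $\mu$ be the distribution it produces.
Suppose all but $m$ of the lists are $\varepsilon$-complete.
In any plan feasible for $v_R$, cancel the moves of those $m$ samples, and replace every other destination $\eta$ by the corresponding listed point $\eta'$.
No move becomes longer, so
\begin{equation}\label{eq:LPerror}
\E_{\xi\sim\mu}F(x,\xi)\ge v_R(x;r)-\varepsilon-mLR/N .
\end{equation}

(i) Apply Proposition~\ref{prop:list} with $\delta/(2N)$ in place of $\delta$. Then $m=0$ with probability at least $1-\delta$.

(ii) Put
\[
\Gamma:=M(1+R+3\mathcal B/\delta),\quad
C:=2+2D\Gamma\sqrt d/\varepsilon,\quad
k_0:=\lceil(2D\Gamma/\varepsilon)^2\rceil,\quad
\delta':=\frac{\delta}{3NCk_0}.
\]
By Markov's inequality, $\frac1N\sum_i\norm{\xs i}\le3\mathcal B/\delta$ except with probability $\delta/3$.
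In that case, the expected cost of any plan feasible for $v_R$ has subgradients in $x$ of norm at most $\Gamma$ on $X$.
This expected cost and $v_R(\cdot\,;r)$ are then $\Gamma$-Lipschitz on $X$.

For $x\in X$, let $\tilde x$ be obtained by rounding $x$ to the grid of spacing $\varepsilon/(\Gamma\sqrt d)$ and projecting onto $X$.
Then $\norm{x-\tilde x}\le\varepsilon/\Gamma$, and $\tilde x$ ranges over a deterministic set $Y$ of at most $C^d$ points.
Use Proposition~\ref{prop:list} with $\delta'$ in place of $\delta$.
By independence of the samples, the probability that $\mathcal E_y$ contains more than $d$ samples for some $y\in Y$ is at most
\[
C^d(N\delta')^{d+1}\le\delta/3 .
\]

Start from any $x_1\in X$.
For $k=1,\dots,k_0$, compute lists at $\tilde x_k$ with fresh random choices, obtain $\mu_k$ from~\eqref{eq:LP}, and set $\ell_k(x):=\E_{\xi\sim\mu_k}F(x,\xi)$.
Obtain $x_{k+1}$ from $x_k$ by a projected subgradient step for $\ell_k$, with step size $2D/(\Gamma\sqrt{k_0})$.
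Except with probability $k_0N\delta'\le\delta/3$, every list computed for a nonexceptional sample is $\varepsilon$-complete.

Outside these three failure events, \eqref{eq:LPerror} holds at each $\tilde x_k$ with $m\le d$. Hence
\[
\ell_k\le v_R(\cdot\,;r)\ \text{ on }X,\qquad v_R(x_k;r)\le\ell_k(x_k)+3\varepsilon+dLR/N .
\]
The regret bound for projected subgradient steps, which holds for any sequence of convex functions~\cite{Zinkevich}, gives
\[
\frac1{k_0}\sum_k\ell_k(x_k)\le\min_{x\in X}\frac1{k_0}\sum_k\ell_k(x)+\frac{2D\Gamma}{\sqrt{k_0}}\le\min_{x\in X}v_R(x;r)+\varepsilon .
\]
Return $\bar x:=\frac1{k_0}\sum_kx_k$ and $\bar v:=\frac1{k_0}\sum_k\ell_k(x_k)+3\varepsilon+dLR/N$.
Since $v_R(\cdot\,;r)$ is convex, $v_R(\bar x;r)\le\bar v\le\min_Xv_R(\cdot\,;r)+dLR/N+4\varepsilon$.
Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof.
\end{proof}

\section{Hardness of Two-Stage Wasserstein DRO with Gaussian Data}\label{sec:lower}

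\subsection{Radii above the threshold}\label{sec:radius}

For constants $\beta>0$ and $\Delta\ge1$, consider the following promise problem.
The input is a formula in $k$ Boolean variables, with three literals per clause and each variable in at most $\Delta$ clauses.
Either the formula is satisfiable, or every assignment violates at least $\beta\Delta k$ clauses.
For suitable constants, deciding which case holds is NP-hard~\cite{ALMSS,PY}.
\emph{Randomized Gap-ETH}~\cite{Dinur,MR}, in its bounded-occurrence form, states that for some $\beta,\Delta$ and $c_0>0$, no bounded-error randomized algorithm decides it in time $O(2^{c_0k})$.

As in classical reductions~\cite{Sahni}, we use the Euclidean norm to reward integrality.
The difficulty is that the noise in the data is much larger than the radius.
We overcome it by encoding each variable as the parity of a long block of signs.
Either parity can then be obtained at little cost, by flipping the sign at which the sample is closest to zero.

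\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $n\ge2k$.
Choose disjoint blocks $I_1,\dots,I_k\subseteq\{1,\dots,n\}$ of size $m=\lfloor n/(2k)\rfloor\ge n/(4k)$, and let $I_0$ be the set of remaining indices.
For $s\in\{\pm1\}^m$, let $\parity(s)\in\{0,1\}$ be the parity of its number of negative entries, and put
\[
\Pi:=\conv\big\{(s,\parity(s)):s\in\{\pm1\}^m\big\}.
\]
As in the formulation of the parity polytope by Carr and Konjevod~\cite{CK}, $\Pi$ is a linear image of the unit-flow polytope of a layered graph with $O(m)$ arcs, whose nodes record a position and the parity so far.
Let $U$ be the set of $u\in\R^n$ for which there is $y\in[0,1]^k$ such that
\begin{itemize}
\item $u_j=1$ for $j\in I_0$, and $(u_{I_l},y_l)\in\Pi$ for $l=1,\dots,k$;
\item in each clause, the values $y_l$ or $1-y_l$ of the three literals sum to at least $1$.
\end{itemize}
The choice $y=(\frac12,\dots,\frac12)$ shows that $U\ne\emptyset$.
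Define $F(\xi):=\max_{u\in U}\ip u\xi$.
This is a linear program of size polynomial in $n$ in which all variables are bounded, so it has the form~\eqref{eq:recourse}.
Every $u\in U$ satisfies $\sqrt{n/2}\le\norm u\le\sqrt n=:L$, so~\eqref{eq:slope} holds with $\kappa=4$ and the instance is Gaussian.
Let $\bar S$ and $\bar\omega$ be the sample averages of
\[
S(\xi):=\sum_{j\in I_0}\xi_j+\sum_{j\notin I_0}|\xi_j|,\qquad
\omega(\xi):=2\sum_{l=1}^k\min_{j\in I_l}|\xi_j| .
\]

Suppose $y\in\{0,1\}^k$ satisfies the formula.
For a sample $\xi$, take its signs on each block, and flip the sign at the smallest $|\xi_j|$ if the parity differs from $y_l$.
This gives $u\in U$ with $\norm u=\sqrt n$ and $\ip u\xi\ge S(\xi)-\omega(\xi)$.
Moving every sample a distance $r$ along its own $u$ shows that
\begin{equation}\label{eq:yes}
v(0;r)\ge\bar S+r\sqrt n-\bar\omega .
\end{equation}

Suppose instead that every assignment violates at least $\beta\Delta k$ clauses.
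Take $u\in U$ with its vector $y$, and round $y$ to a nearest Boolean vector.
Each violated clause has a literal with value in $[\frac13,\frac12]$, so $y_l\in[\frac13,\frac23]$ for at least $\beta k$ indices $l$.
For such $l$, write $(u_{I_l},y_l)=\E(s,\parity(s))$ for a random sign vector $s$, and let $s^\circ\in\{\pm1\}^m$ agree in sign with $u_{I_l}$.
Each parity has probability at least $\frac13$, so $\Pr(s\ne s^\circ)\ge\frac13$ and
\[
\sum_{j\in I_l}(1-u_j^2)\ge\sum_{j\in I_l}(1-|u_j|)=2\,\E\big|\{j:s_j\ne s^\circ_j\}\big|\ge\frac23 .
\]
Thus $F$ is $\sqrt{n-2\beta k/3}$-Lipschitz. Since $F\le S$,
\begin{equation}\label{eq:no}
v(0;r)\le\bar S+r\sqrt{n-2\beta k/3}\le\bar S+r\sqrt n-\frac{\beta kr}{3\sqrt n}.
\end{equation}

A standard normal variable $g$ satisfies $\Pr(|g|>s)\le\exp(-s\sqrt{2/\pi})$, by log-concavity of the left-hand side.
Hence $\E\,\omega\le\sqrt{2\pi}\,k/m\le11k^2/n$, and $\bar\omega\le110k^2/n$ with probability at least $9/10$.
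On the other hand, if
\begin{equation}\label{eq:embed}
r\sqrt n\ge360k/\beta ,
\end{equation}
then the term subtracted in~\eqref{eq:no} is at least $120k^2/n$.
Draw the samples, run the assumed algorithm, and compare its estimate with $\bar S+r\sqrt n-115k^2/n$.
By~\eqref{eq:yes} and~\eqref{eq:no}, this decides the promise problem with probability at least $4/5$.
It takes time $O(n^C)$ for a constant $C$.

For (i), take $n=\lceil2^{c_0k/C}\rceil$.
Since $r_n\sqrt n/\log n\to\infty$, condition~\eqref{eq:embed} holds for large $k$, and the total time is $O(2^{c_0k})$.
For (ii), condition~\eqref{eq:embed} holds for some $n$ polynomial in $k$.
\end{proof}

\subsection{Smaller optimality gaps}

The first-stage decision can cancel the noise in some of the samples and place them at points where the cost is hard to analyze.
The following reduction shows that nearly $d$ samples can be affected in this way.

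\begin{proof}[Proof of Theorem~\ref{thm:gap}]
It is NP-hard to approximate the size of a maximum cut within some constant factor greater than one~\cite{ALMSS,PY}.
Take a graph with $m$ edges and no isolated vertices. By passing to disjoint copies, we may assume that $m$ is a square.
Let $W$ be its signed edge--vertex incidence matrix divided by $2\sqrt m$, and put $h(\zeta):=\norm{W\tp\zeta}_1$ for $\zeta\in\R^m$.
This seminorm has Lipschitz constant $\omega=\max_s\norm{Ws}$, where $s$ ranges over sign vectors, and $\omega^2\in[\frac12,1]$ is the fraction of edges in a maximum cut.

Let $k=\lceil m^{2/a}\rceil$.
The uncertain vector is $\xi=(\xi_0,\xi_1,\dots,\xi_k,\zeta,\zeta')\in\R^n$, with $n=k+m+2$.
The decision consists of $y\in[0,1]$ and $(x_j,x_j')\in[-C,C]^{m}\times[-C,C]$ for $j=1,\dots,k$, where $C=10nN$.
Thus $k\le d=1+k(m+1)\le3km$. Define
\[
F(x,\xi):=\xi_0+\max\Big\{0,\ \max_{1\le j\le k}\Big[\xi_j+h(y\zeta-x_j)+\big|(1-y)\zeta'-x_j'\big|\Big]\Big\}.
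\]
To write this in the form~\eqref{eq:recourse}, use weights $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$, and a multiplier in $[-\lambda_j,\lambda_j]$ for each absolute value in the $j$-th bracket.
We may take $L=\sqrt3$, and shifting $\xi_0$ proves~\eqref{eq:slope} with $\kappa=4$.
So $v=v_R$, with $R=4^qr$ for finite $p$ and $R=r$ for $p=\infty$.

Put $C'=5mC+3\lceil R\rceil$.
In sample $i$, let the coordinate $\xi_j$, for $1\le j\le k$, have mean $C'$ if $j=i$ and mean $-C'$ otherwise. All other means are zero.
By Chebyshev's inequality, with probability at least $0.99$ every coordinate of every sample is within $C$ of its mean.
Assume this event.
On $\ball(\xs i,R)$ and for every $x\in X$, the maximum in $F$ is then attained by the $i$-th bracket if $i\le k$, and by $0$ if $i>k$.

Let $\psi(y):=2+\omega^2y^2+(1-y)^2\in[2,3]$.
Any seminorm satisfies $\max\{h(\zeta_1+\zeta_2),h(\zeta_1-\zeta_2)\}\ge h(\zeta_2)$.
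For $i\le k$ and $s\le R$, it follows that
\[
\max_{\ball(\xs i,s)}F_x\ \ge\ \xs i_0+\xs i_i+s\sqrt{\psi(y)} ,
\]
with equality for the feasible choice $x_i=y\hat\zeta^{(i)}$, $x_i'=(1-y)\hat\zeta'^{(i)}$.
For $i>k$ the maximum is $\xs i_0+s$.
By H\"older's inequality, the best allocation of the transport budget to these slopes gains $r\,\Theta(\psi(y))$, where
\[
\Theta(\psi):=\Big(\frac{N-k+k\psi^{q/2}}N\Big)^{1/q},
\]
and it uses moves of length at most $3^{(q-1)/2}r\le R$.
Hence the minimum of $v(x;r)$ over all decisions with a given $y$ equals $r\,\Theta(\psi(y))$ plus a term that does not depend on $y$.

For $\psi\in[2,3]$ we have $\Theta(\psi)\le\sqrt\psi$, and so
\[
\Theta'(\psi)=\frac k{2N}\,\psi^{q/2-1}\,\Theta(\psi)^{1-q}\ge\frac k{2N\sqrt\psi}\ge\frac k{4N}.
\]
Moreover, $\psi(y)-\psi(y^*)=(1+\omega^2)(y-y^*)^2$ with $y^*=1/(1+\omega^2)$.
The optimality gap of any decision is therefore at least $rk(y-y^*)^2/(4N)$.
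If the gap is at most $d^{1-a}Lr/N$, then
\[
(y-y^*)^2\le7(3km)^{1-a}/k\le21mk^{-a}\le21/m .
\]
So with probability at least $0.89$, the number $1/y-1$ estimates $\omega^2\ge\frac12$ with error $O(m^{-1/2})$.
This implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\begin{remark}
Two variants with $k=1$ clarify the role of the data.
If all $N$ samples equal the mean of the first one, then $\Theta(\psi)=\sqrt\psi$, and a gap $cLr$ is NP-hard to achieve for some constant $c>0$.
So the order $r$ obtained in~\cite{ZZ} cannot be improved for arbitrary samples.
If instead each sample independently has $\xi_1$ centered at $C'$ with probability $1/N$ and at $-C'$ otherwise, then exactly one sample is of the first kind with probability at least $1/e$.
Conditioning on this event shows that a gap $cLr/N$ is also out of reach for identically distributed samples with Gaussian noise, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
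\end{remark}

\section{Concluding Remarks}\label{sec:con}

Zhang and Zhong~\cite{ZZ} suggested that additional data can replace additional computation in WDRO.
Our results identify when this happens for two-stage linear problems with Gaussian noise: the worst-case expectation becomes tractable at radii of order $\sigma\log n/\sqrt n$, and the achievable optimality gap then drops from order $Lr$ to order $dLr/N$.

These are complexity results.
We have not optimized the constants in Lemma~\ref{lem:key}, and the degree of the resulting polynomial is far too large for Algorithm~\ref{alg:search} to be used with the stated parameters.
Our upper bound $\bar v$ holds with high probability, whereas a moment relaxation gives a bound that is always valid.
It would be useful to know whether some convex relaxation matches our guarantees up to the same threshold.
We also leave open the exact threshold for the product densities of Lemma~\ref{lem:spread}(ii), the best dependence on $\kappa$, and the cases of nonpolyhedral supports and of coordinates that enter both the recourse costs and the constraints.

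\end{document}
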